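\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PSh}{P^{\mathrm{Sh}}}
\newcommand{\PPo}{P^{\mathrm{P}}}

\title{A Short Proof of the Modulation-Estimation Converse for the Two-User Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent, uniformly distributed parameters are modulated separately, under peak energy constraints, and estimated from the output of a Gaussian multiple-access channel (MAC). We give a short, self-contained proof of the outer bound of \"Unsal, Knopp and Merhav on the pair of mean square errors (MSEs). It holds at every block length, with the original constants. The proof bounds the expected number of wrongly decoded messages instead of the probability that some message is wrong. The explicit forms of the bound then follow from two single-user inequalities, and no two-user coding converse is needed. The same argument gives the accompanying bound on the MSE exponents, in a corrected form and with both exponents measured along the same block lengths.
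\end{abstract}

\section{Introduction}\label{sec:intro}

In single-user modulation-estimation, a real parameter $U$ is mapped to a signal of limited energy and is estimated after white Gaussian noise has been added. Restricting $U$ to a finite grid turns the modulator into a channel code, and rounding the estimate to that grid gives a decoder. Lower bounds on the decoding error therefore give lower bounds on the MSE which no modulator can avoid.

\"Unsal, Knopp and Merhav \cite{UKM} carried this approach over to two users who share a Gaussian MAC. Their main theorem, \cite[Theorem 2]{UKM}, is an outer bound on the pair $(\MSE_1,\MSE_2)$, from which they derive a bound on the MSE exponents, \cite[Theorem 3]{UKM}.\footnote{Numbers of equations, theorems and appendices of \cite{UKM}, and our comments on them, refer to the arXiv version.} The outer bound is expressed through a function $P_{\mathrm{ZR}}$ that is meant to lower bound the block error probability of every MAC code. Most of the work in \cite{UKM} towards this theorem goes into two explicit choices of $P_{\mathrm{ZR}}$.

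This paper shows that the block error probability can be bypassed. A weighted sum of the two MSEs controls the \emph{sum} of the two users' error probabilities. That sum is at least the block error probability, so nothing is lost. It can also be bounded one user at a time, and this turns out to suffice for both explicit choices.

\subsection{Related Work}

The passage from estimation to detection is due to Ziv and Zakai \cite{ZZ}, and the integration over the grid spacing to Chazan, Zakai and Ziv \cite{CZZ}. Versions with many hypotheses are treated in \cite{Bell,JDC}, and Merhav \cite{Merhav12} used one for modulation-estimation. We carry out this passage by conditioning on the remainder of $U$ modulo the spacing. This is a probabilistic form of the averaging over shifted grids in \cite{Merhav12,UKM}, and of the folding of the posterior onto one period by Routtenberg and Tabrikian \cite[eq.~(77)]{RT}.

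Of our two single-user inequalities, one sharpens Shannon's zero-rate bound by a factor of two and uses his estimate of the mean squared distance \cite{Shannon}. The other is the minimum-energy converse of Polyanskiy, Poor and Verd\'u \cite{PPV11}. We prove both and claim novelty for neither. Bounding a per-user error probability by a single-user converse is familiar from many-user channels \cite{KP}. The use of Chebyshev's inequality at a single spacing to bound an exponent follows \cite{Merhav14,WM}. We know of no proof of the two-user theorem other than that of its authors.

\subsection{Contributions}

Theorem~\ref{th:mse} below contains \cite[Theorem 2]{UKM} in full. It covers every valid lower bound on the block error probability, including bounds that depend on the block length, as well as both explicit choices \cite[eqs.~(35), (36)]{UKM}. Its proof uses only conditioning, Jensen's inequality and the Neyman--Pearson lemma for two Gaussian laws.

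The new step is the observation that each explicit choice is at most a sum of two single-user lower bounds. This removes the two-user coding arguments of \cite{UKM}. It also closes a gap, because one of the two choices is not in fact a lower bound on the block error probability (Section~\ref{sec:comp}).

Theorem~\ref{th:exp} gives the exponent bound. Here we cannot keep the statement of \cite[Theorem 3]{UKM} verbatim: its side conditions are printed in the wrong direction, and we measure the two exponents along common block lengths. Both points are explained after the proof.

\subsection{Outline}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:single} collects the single-user facts, and Section~\ref{sec:mac} proves the two theorems. Section~\ref{sec:comp} compares the argument with the original one, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Signal Models}\label{sec:model}

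All maps are measurable, $Q$ is the standard Gaussian tail function, and the noise $\bz\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$ is independent of the parameters and messages.

\subsection{Single-user setting}

A parameter $U$, uniform on $[0,1)$, is sent as $\bx(U)\in\mathbb R^N$, where $\|\bx(u)\|^2\le\En$ for all $u$. An estimate $\hat U$ is formed from $\by=\bx(U)+\bz$. We write $p(\En,M)$ for the infimum of the error probability over all codes of $M$ equiprobable words in $\mathbb R^N$, each of energy at most $\En$, and all decoders.

\subsection{Two-user setting}

Now $U_1,U_2$ are independent and uniform on $[0,1)$, and
\begin{equation}\label{eq:mac}
\by=\bx_1(U_1)+\bx_2(U_2)+\bz,\qquad \|\bx_j(u)\|^2\le\En_j=N\mathcal S_j\quad\text{for all }u,\ j=1,2.
\end{equation}
For estimators $\hat U_j=\hat U_j(\by)$, put $\MSE_j=\mathbf E(\hat U_j-U_j)^2$.

Consider also codes for this channel that obey the same energy constraints and carry independent uniform messages $I_1,I_2$ with $M_1$ and $M_2$ values. With infima over all such codes and all decoders $(\hat I_1,\hat I_2)$, define
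\begin{align*}
P_e(M_1,M_2)&\dfn\inf\Pr\{(\hat I_1,\hat I_2)\ne(I_1,I_2)\},\\
T(M_1,M_2)&\dfn\inf\big[\Pr\{\hat I_1\ne I_1\}+\Pr\{\hat I_2\ne I_2\}\big].
\end{align*}
Then
\begin{equation}\label{eq:T}
T(M_1,M_2)\ge P_e(M_1,M_2),\qquad T(M_1,M_2)\ge p(\En_1,M_1)+p(\En_2,M_2).
\end{equation}
The first inequality is the union bound. The second holds because, given the other user's message, that user's signal is a fixed shift of $\by$, so that $\hat I_j$ is a decoder for a single-user code.

\section{Single-User Channel}\label{sec:single}

\subsection{From a parameter to a message}\label{sec:rem}

Fix $\Delta\in(0,1]$, let $M=\lceil1/\Delta\rceil$, and divide $U$ by $\Delta$ with remainder:
\[
U=I\Delta+V,\qquad I\in\{0,\dots,M-1\},\quad 0\le V<\Delta .
\]
The pair $(I,V)$ has density $1$ on the pairs $(i,v)$ with $i\Delta+v<1$. Call $v$ \emph{full} if $v<1-(M-1)\Delta$, so that all $M$ values of $i$ are possible. Given a full remainder, $I$ is uniform on these $M$ values. Since $1-(M-1)\Delta\le\Delta$, the remainder is full with probability
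\begin{equation}\label{eq:w}
w(\Delta)\dfn M\big(1-(M-1)\Delta\big).
\end{equation}
For any estimate $\hat U$, let $\hat I$ be the least $i\in\{0,\dots,M-1\}$ that minimizes $|i\Delta+V-\hat U|$. The selected grid point is at least as close to $\hat U$ as $U$ is. By the triangle inequality,
\begin{equation}\label{eq:round}
\hat I\ne I\quad\Longrightarrow\quad\Delta\le2|\hat U-U|.
\end{equation}

\subsection{Two zero-rate bounds}

Write $\PP_{\bx}=\mathcal N(\bx,\sigma^2\mathbf I)$ and $g_a(\beta)=Q\big(a-Q^{-1}(\beta)\big)$ for $a\ge0$ and $\beta\in[0,1]$. By the Neyman--Pearson lemma, half-spaces are the optimal tests between two such laws. Hence, in any dimension and for any Borel set $D$,
\begin{align}
\PP_{\bx}(D^c)+\PP_{\bx'}(D)&\ge2Q\big(\|\bx-\bx'\|/2\sigma\big),\label{eq:np1}\\
\PP_{\bx}(D^c)&\ge g_a\big(\PP_{\mathbf 0}(D)\big)\qquad\text{if }\|\bx\|\le a\sigma.\label{eq:np2}
\end{align}
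Take a code $\bc_1,\dots,\bc_M$ with $M\ge2$ and $\|\bc_i\|^2\le\En$. Let $D_1,\dots,D_M$ be its decision regions, and let $\eta=\frac1M\sum_i\PP_{\bc_i}(D_i^c)$ be its error probability.

\subsubsection{Shannon's bound, doubled}
Apply \eqref{eq:np1} to $\bc_i,\bc_k,D_i$ and sum over the ordered pairs $i\ne k$. The left-hand sides add up to $(M-1)M\eta+M\eta=M^2\eta$. Moreover,
\[
\sum_{i\ne k}\|\bc_i-\bc_k\|^2=2M\sum_i\|\bc_i\|^2-2\Big\|\sum_i\bc_i\Big\|^2\le2M^2\En .
\]
Since $t\mapsto Q(\sqrt t)$ is convex and decreasing, Jensen's inequality gives
\[
\eta\ge\frac{2(M-1)}{M}\,Q\big(\sqrt{s_M(\En)}\big),\qquad s_m(\En)\dfn\frac{m}{m-1}\cdot\frac{\En}{2\sigma^2}.
\]
As $s_m\ge s_M$ for $2\le m\le M$, we conclude that
\begin{equation}\label{eq:sh}
p(\En,M)\ge2\PSh(\En,M),\qquad \PSh(\En,M)\dfn\frac1M\sum_{m=2}^MQ\big(\sqrt{s_m(\En)}\big).
\end{equation}

\subsubsection{The bound of Polyanskiy, Poor and Verd\'u}
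Fix $\mu\ge0$ and put $a=(1+\mu)\sqrt{\En}/\sigma$. (The slack $\mu$ is positive in \cite{UKM}, and here it may be zero.) The function $g_a$ is convex, since $g_a'(\beta)=-\exp\{aQ^{-1}(\beta)-a^2/2\}$ is nondecreasing. The numbers $\PP_{\mathbf 0}(D_i)$ sum to one, so \eqref{eq:np2} and Jensen's inequality give $\eta\ge g_a(1/M)$. Thus
\begin{equation}\label{eq:po}
p(\En,M)\ge\PPo(\En,M)\dfn Q\left(\frac{\sqrt\En}{\sigma}(1+\mu)-Q^{-1}\Big(\frac1M\Big)\right).
\end{equation}

\section{Multiple-Access Channel}\label{sec:mac}

\subsection{Outer bounds on the MSE pairs}

We first compare the two explicit functions of \cite{UKM} with the single-user bounds. Let $M_1,M_2\ge2$.

\subsubsection{The Shannon-type function}
The function in \cite[eq.~(35)]{UKM} is
\[
\PSh_{\mathrm{ZR}}(M_1,M_2)\dfn\PSh(\En_1,M_1)+\PSh(\En_2,M_2)
+\frac1{M_1M_2}\sum_{m=2}^{M_1}\sum_{n=2}^{M_2}Q\big(\sqrt{s_m(\En_1)+s_n(\En_2)}\big).
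\]
Dropping $s_n(\En_2)$ shows that the last term is at most $\PSh(\En_1,M_1)$. Hence
\begin{equation}\label{eq:subsh}
\PSh_{\mathrm{ZR}}(M_1,M_2)\le2\PSh(\En_1,M_1)+2\PSh(\En_2,M_2).
\end{equation}

\subsubsection{The Polyanskiy-type function}
The function in \cite[eq.~(36)]{UKM} is
\[
\PPo_{\mathrm{ZR}}(M_1,M_2)\dfn\max\big\{\PPo(\En_1,M_1),\ \PPo(\En_2,M_2),\ \PPo(\En_1+\En_2,M_1M_2)\big\}.
\]
Use \eqref{eq:np2} in the plane, with $\bx=(1+\mu)(\sqrt{\En_1},\sqrt{\En_2})$ and the quadrant $D=\{\by: y_j\ge\sigma Q^{-1}(1/M_j),\ j=1,2\}$. Since $\PP_{\mathbf 0}(D)=1/(M_1M_2)$, it gives $\PPo(\En_1+\En_2,M_1M_2)\le\PP_{\bx}(D^c)$. The set $D^c$ is the union of two half-planes, whose $\PP_{\bx}$-probabilities are $\PPo(\En_j,M_j)$. Hence
\begin{equation}\label{eq:subpo}
\PPo_{\mathrm{ZR}}(M_1,M_2)\le\PPo(\En_1,M_1)+\PPo(\En_2,M_2).
\end{equation}

\begin{theorem}\label{th:mse}
Let $P_1,P_2,P_{\mathrm{ZR}}$ be nonnegative functions such that, for all integers $M,M_1,M_2\ge2$,
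\begin{equation}\label{eq:hyp}
P_j(M)\le p(\En_j,M),\qquad P_{\mathrm{ZR}}(M_1,M_2)\le T(M_1,M_2).
\end{equation}
In particular, $P_j$ may be $\PSh(\En_j,\cdot)$, $2\PSh(\En_j,\cdot)$ or $\PPo(\En_j,\cdot)$, and $P_{\mathrm{ZR}}$ may be $\PSh_{\mathrm{ZR}}$, $\PPo_{\mathrm{ZR}}$ or any nonnegative lower bound on $P_e$. Then all modulators and estimators for the channel \eqref{eq:mac} satisfy
\begin{align}
\MSE_1&\ge\max\left\{\MSE_{\mathrm s,1},\ \sup_{0<\theta\le1}\Big(\frac{C_1(\theta)}2-\frac{\MSE_2}{\theta^2}\Big),\ \sup_{0<\theta\le1}\theta^2\Big(\frac{C_2(\theta)}2-\MSE_2\Big)\right\},\label{eq:main1}\\
\MSE_2&\ge\max\left\{\MSE_{\mathrm s,2},\ \sup_{0<\theta\le1}\Big(\frac{C_2(\theta)}2-\frac{\MSE_1}{\theta^2}\Big),\ \sup_{0<\theta\le1}\theta^2\Big(\frac{C_1(\theta)}2-\MSE_1\Big)\right\},\label{eq:main2}
\end{align}
where, with $w$ as in \eqref{eq:w},
\begin{gather*}
L_B(\Delta_1,\Delta_2)=w(\Delta_1)\,w(\Delta_2)\,P_{\mathrm{ZR}}\big(\lceil1/\Delta_1\rceil,\lceil1/\Delta_2\rceil\big),\\
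C_1(\theta)=\int_0^1\Delta\,L_B(\Delta,\theta\Delta)\,d\Delta,\qquad C_2(\theta)=\int_0^1\Delta\,L_B(\theta\Delta,\Delta)\,d\Delta,\\
\MSE_{\mathrm s,j}=\frac12\int_0^1\Delta\,w(\Delta)P_j\big(\lceil1/\Delta\rceil\big)\,d\Delta=\frac12\sum_{M=2}^\infty\frac{3M-2}{6M^2(M-1)^2}\,P_j(M).
\end{gather*}
\end{theorem}

The coefficient in the series is the integral of $M\Delta-M(M-1)\Delta^2$ over $[1/M,1/(M-1)]$.

\begin{proof}
The listed choices satisfy \eqref{eq:hyp} by \eqref{eq:T} and \eqref{eq:sh}--\eqref{eq:subpo}.

Fix $\Delta_1,\Delta_2\in(0,1]$, and define $M_j,I_j,V_j,\hat I_j$ for each user as in Section~\ref{sec:rem}. Both remainders are full with probability $w(\Delta_1)w(\Delta_2)$. Given full remainders $v_1,v_2$, the messages $I_1,I_2$ are independent and uniform, they are sent with the codewords $\bx_j(i\Delta_j+v_j)$, and $(\hat I_1,\hat I_2)$ is a function of $\by$. By the definition of $T$,
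\begin{equation}\label{eq:key}
w(\Delta_1)\,w(\Delta_2)\,T(M_1,M_2)\le\Pr\{\hat I_1\ne I_1\}+\Pr\{\hat I_2\ne I_2\}.
\end{equation}
Take $(\Delta_1,\Delta_2)=(\Delta,\theta\Delta)$, multiply by $\Delta/2$ and integrate over $(0,1)$. By \eqref{eq:round}, and since $\int_0^{2t}(\Delta/2)\,d\Delta=t^2$,
\begin{equation}\label{eq:lin}
\frac{C_1(\theta)}2\le\MSE_1+\frac{\MSE_2}{\theta^2}.
\end{equation}
Next take $(\Delta_1,\Delta_2)=(\Delta,1)$. Then $w(\Delta_2)=1$, $\hat I_2=I_2=0$, and $T(M_1,1)\ge P_1(M_1)$ by \eqref{eq:T}. The same integration gives $\MSE_{\mathrm s,1}\le\MSE_1$. These two inequalities, and the two obtained by exchanging the users, rearrange to \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\subsection{Upper bounds on the MSE exponents}

Fix $\mathcal S_1,\mathcal S_2>0$ and let $N$ grow. Let $E_u$ and $E_{u,j}$ be upper bounds on the reliability functions of the MAC and of user $j$ alone. That is, at all positive rates,
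\begin{align*}
E_u(R_1,R_2)&\ge\limsup_{N\to\infty}-\tfrac1N\log P_e\big(\lceil e^{NR_1}\rceil,\lceil e^{NR_2}\rceil\big),\\
E_{u,j}(R)&\ge\limsup_{N\to\infty}-\tfrac1N\log p\big(N\mathcal S_j,\lceil e^{NR}\rceil\big).
\end{align*}
Put $\epsilon_{\mathrm s,j}=\inf_{R>0}[2R+E_{u,j}(R)]$ and, for $\alpha\ge0$,\footnote{The value $R=0$ may be admitted too if the reliability functions are defined there by their limits as $R\downarrow0$. Apply the theorem to the reliability functions themselves and pass to the limit.}
\[
F(\alpha)=\inf_{R>0}[2R+E_u(R,R+\alpha)],\qquad G(\alpha)=\inf_{R>0}[2R+E_u(R+\alpha,R)].
\]

\begin{theorem}\label{th:exp}
Consider modulators and estimators for \eqref{eq:mac} such that $-\frac1N\log\MSE_j\to\epsilon_j$, $j=1,2$, along a common sequence of block lengths $N\to\infty$. Then $\epsilon_j\le\epsilon_{\mathrm s,j}$ and, for every $\alpha\ge0$,
\begin{equation}\label{eq:min}
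\min\{\epsilon_1,\epsilon_2-2\alpha\}\le F(\alpha),\qquad\min\{\epsilon_1-2\alpha,\epsilon_2\}\le G(\alpha).
\end{equation}
Consequently, with $\inf\emptyset=\infty$,
\begin{align}
\epsilon_1&\le\min\Big\{\epsilon_{\mathrm s,1},\ \inf_{\alpha:\,F(\alpha)+2\alpha<\epsilon_2}F(\alpha),\ \inf_{\alpha:\,G(\alpha)<\epsilon_2}[G(\alpha)+2\alpha]\Big\},\label{eq:e1}\\
\epsilon_2&\le\min\Big\{\epsilon_{\mathrm s,2},\ \inf_{\alpha:\,G(\alpha)+2\alpha<\epsilon_1}G(\alpha),\ \inf_{\alpha:\,F(\alpha)<\epsilon_1}[F(\alpha)+2\alpha]\Big\}.\label{eq:e2}
\end{align}
\end{theorem}

\begin{proof}
Use \eqref{eq:key} with $\Delta_j=1/M_j$, for which $w(\Delta_j)=1$. By \eqref{eq:T}, \eqref{eq:round} and Chebyshev's inequality,
\[
P_e(M_1,M_2)\le4M_1^2\,\MSE_1+4M_2^2\,\MSE_2 .
\]
With $M_j=\lceil e^{NR_j}\rceil$, this gives $\min\{\epsilon_1-2R_1,\epsilon_2-2R_2\}\le E_u(R_1,R_2)$. The rate pairs $(R,R+\alpha)$ and $(R+\alpha,R)$ yield \eqref{eq:min}. Giving the other user a single message, we find in the same way that $p(\En_j,M_j)\le4M_j^2\,\MSE_j$, whence $\epsilon_j\le\epsilon_{\mathrm s,j}$. Finally, if one entry of a minimum in \eqref{eq:min} exceeds the right-hand side, then the other does not. This proves \eqref{eq:e1} and \eqref{eq:e2}.
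\end{proof}

The first inequality in \eqref{eq:min} is \cite[eq.~(48)]{UKM}. In the statement of \cite[Theorem 3]{UKM}, however, the conditions on $\alpha$ have $\ge$ where we have $<$, and that version is false. Indeed, let $E_u$ be the reliability function itself, and let $\alpha$ exceed both $\epsilon_2/2$ and the capacity of user 2. Then $F(\alpha)=0$, and the printed bound gives $\epsilon_1\le0$. Yet quantization followed by coding at small positive rates makes both exponents positive.

Also, \cite{UKM} defines each exponent by a separate upper limit. That definition agrees with ours when the limits exist. Otherwise it lets a scheme serve user 1 alone at even $N$ and user 2 alone at odd $N$, and be credited with both single-user exponents.

\section{Comparison with the Original Derivation}\label{sec:comp}

The grids and the final integration over $\Delta$ are those of \cite{UKM}. The remaining steps change as follows.
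\begin{itemize}
\item For $\PSh_{\mathrm{ZR}}$, \cite{UKM} splits the block error into three events, computes mean distances in the two-user constellation (Appendix B there), and appeals to Shannon's successive removal of codewords. Here one sum over pairs gives \eqref{eq:sh}, and dropping a term gives \eqref{eq:subsh}.
\item For $\PPo_{\mathrm{ZR}}$, \cite{UKM} takes a limit of the finite-blocklength converse \cite[Theorem 41]{PPV10} with the help of chi-square tail bounds (Appendix A), and then invokes the sum-code reduction of \cite{Weng}. Here both steps are applications of \eqref{eq:np2}.
\item The double sums of shifted integrals (Appendix C) become the conditioning in \eqref{eq:key}, and Laplace's method becomes Chebyshev's inequality.
\end{itemize}
Appendix D of \cite{UKM} expands $C_1(\theta)$ as a series, which neither proof requires.

Working with $T$ also matters for correctness. At zero energy, $\PSh_{\mathrm{ZR}}(4,4)=\frac38+\frac38+\frac9{32}>1$, so at small energies this function is not a lower bound on any probability. As for $\PPo_{\mathrm{ZR}}$, the bound \eqref{eq:po} is derived under a peak energy constraint, whereas a word of the sum code may have energy as large as $(\sqrt{\En_1}+\sqrt{\En_2})^2$. We do not decide whether $\PPo_{\mathrm{ZR}}\le P_e$ always holds. Both functions are at most $T$, which is all that Theorem~\ref{th:mse} asks.

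Finally, the proof explains why single-user tools were enough. Suppose that $P_{\mathrm{ZR}}(M_1,M_2)\le P_1(M_1)+P_2(M_2)$. Then $w\le1$ and the substitution $\delta=\theta\Delta$ give
\[
\frac{C_1(\theta)}2\le\MSE_{\mathrm s,1}+\frac1{2\theta^2}\int_0^\theta\delta\,w(\delta)P_2\big(\lceil1/\delta\rceil\big)\,d\delta\le\MSE_{\mathrm s,1}+\frac{\MSE_{\mathrm s,2}}{\theta^2},
\]
and symmetrically for $C_2$. In that case the region \eqref{eq:main1}--\eqref{eq:main2} is exactly the quadrant $\MSE_j\ge\MSE_{\mathrm s,j}$, $j=1,2$. By \eqref{eq:subsh} and \eqref{eq:subpo}, this happens for $\PSh_{\mathrm{ZR}}$ with $P_j=2\PSh(\En_j,\cdot)$, and for $\PPo_{\mathrm{ZR}}$ with $P_j=\PPo(\En_j,\cdot)$.

\section{Conclusion}\label{sec:conc}

For independent uniform parameters under peak energy constraints, the MSE bound of \cite{UKM} and the corrected exponent bound both follow from the single inequality \eqref{eq:key}. Integrating it over the spacing gives the first, and evaluating it at one pair of spacings gives the second. The two explicit forms of the MSE bound reduce to single-user bounds. To obtain more than a quadrant from Theorem~\ref{th:mse}, one needs a choice of $P_{\mathrm{ZR}}$ that exceeds $P_1+P_2$ somewhere.

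\end{document}
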